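# A Single Stability Argument for Adversarial Contextual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret bounds of Syrgkanis, Krishnamurthy and Schapire (2016) for oracle-efficient contextual learning against adaptive adversaries. Their main theorem covers three cases: i) arbitrary losses on a known set of contexts, ii) non-negative linear losses on such a set, and iii) arbitrary losses and contexts, given a small set of contexts that separates the policies. We observe that in each case the loss is, up to a constant, a sum of non-negative functions of a bounded number of perturbed coordinates. For any such loss, one translation of the noise gives Follow-the-Perturbed-Leader a second-order regret bound, and the three cases follow by counting coordinates. The same bound proves their semi-bandit theorem in a stronger form. For contextual bandits with $K$ actions, $N$ policies and a separator of size $d$, it improves the guarantee for their algorithm from $O(T^{2/3}d^{3/4}K\sqrt{\log N})$ to $O(d^{3/4}\sqrt{KT\log N})$.

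## 1 Introduction

We consider a learner who repeatedly sees a context, chooses an action and pays a loss, and who wants to do nearly as well as the best policy in a large class. Hedge (Freund & Schapire, 1997) and Exp4 (Auer et al., 2002) achieve this against an adversary, but they store a weight for every policy.

Syrgkanis, Krishnamurthy and Schapire (2016), henceforth SKS, showed that an offline optimization oracle can replace these weights. Their algorithm places Laplace noise on a fixed set of contexts and follows the perturbed leader. It works when that set either contains all arriving contexts or distinguishes all policies.

The analysis is much longer than the algorithm. It has a separate stability lemma for each of the three claims of the main theorem, together with a be-the-leader induction, a bound on the noise, and a reduction from adaptive to oblivious adversaries (Hutter & Poland, 2005). Two further calculations handle semi-bandit feedback. In this paper we obtain all five bounds from one deterministic inequality, whose proof has no cases.

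**Overview of results.** In Section 2 we call a loss on a subset of the hypercube *$k$-local* if it is a sum of non-negative functions of at most $k$ coordinates each. We show that, for noise parameter $\epsilon$, adding such a loss $g$ multiplies the probability that a point $v$ leads by at least $e^{-\epsilon k g(v)}$. Hedge with learning rate $\epsilon k$ has the same property, and a second-order regret bound follows by telescoping.

In Section 3 we recover the main theorem of SKS, their Theorem 2, with a smaller constant. Its three claims are the values $k=K$, $k=1$ and $k=Kd$.

In Section 4 we recover their semi-bandit result, Theorem 3. Our bound is second-order for every $k$, so one calculation serves both settings, and the separator rate falls from $T^{2/3}$ to $\sqrt T$. We have not found this improvement in the literature. The appendices contain complete proofs, which use only elementary probability.

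**Other related work.** Proving stability by translating the noise goes back to Kalai & Vempala (2005). Two later forms of the idea are closest to ours.

The first pushes the noise toward a given corner of the cube. Neel et al. (2019) use it to prove that separator perturbations are differentially private, and a similar map appears in Ta-Shma's (2015) proof of the isolation lemma. Wang et al. (2022) abstract it into *approximability*, which is our inequality (3) with one norm bound shared by all policies. This is the simplest earlier route we know to the first and third claims, and it avoids the coordinate-by-coordinate conditioning of SKS and Dudík et al. (2020). A shared bound, however, charges each policy for the largest loss of any policy, so it does not give the second claim.

The second form, used by Neu & Bartók (2016) and by SKS, does give that claim. It passes through an auxiliary sparse loss vector and an auxiliary distribution for each policy, and it needs a loss that is linear in the perturbed coordinates.

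Our contribution is the locality hypothesis and the single shift that goes with it. This shift contains both earlier forms and charges each policy only for its own loss, linear or not.

The remaining ingredients are known. Local functions are the *conical juntas* of complexity theory (Göös et al., 2016). The potential is that of Abernethy et al. (2014), and our one-line bound on its increments also appears in Banihashem & Hajiaghayi (2026), who obtain near-optimal bandit regret when contexts are i.i.d. Abernethy et al. (2019) derive bandit bounds from multiplicative stability. The resampling estimator and its moment bounds are due to Neu & Bartók (2013; 2016).

## 2 Online Learning with Local Losses

We begin with a problem that has no contexts. Let $V\subseteq\{0,1\}^n$ be a non-empty set of at most $N$ points, each with at most $s$ ones, where $N\ge2$ and $s\ge1$. Let $z\in\mathbb R^n$ have independent Laplace$(\epsilon)$ coordinates, so that its density is $\varphi(z)=(\epsilon/2)^n e^{-\epsilon\|z\|_1}$.

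For $G:V\to\mathbb R$, a *leader* of $(G,z)$ is a minimizer of $G(v)+\langle z,v\rangle$ over $V$. Two distinct points tie only when $z$ lies on a hyperplane, so the leader is almost surely unique. We denote its distribution by $p_G$, and write $\langle p,g\rangle=\sum_{v\in V}p(v)g(v)$.

**Definition 1 (Local loss).** A function $g$ on $V$ is *$k$-local* if $g=\sum_S g_S$, where $S$ ranges over subsets of $[n]$ of size at most $k$, each $g_S$ is non-negative, and $g_S(v)=g_S(w)$ whenever $v,w\in V$ agree on $S$.

**Theorem 1.** *Let $g^1,\dots,g^T$ be $k$-local. Put $G^t=g^1+\dots+g^t$, with $G^0=0$, and $p^t=p_{G^{t-1}}$. Then*

$$
\sum_{t=1}^T\langle p^t,g^t\rangle-\min_{v\in V}G^T(v)\;\le\;\epsilon k\sum_{t=1}^T\langle p^t,(g^t)^2\rangle+\frac3\epsilon\sqrt s\,\log N. \tag{1}
$$

Both sides of (1) are deterministic functions of the loss sequence. We may therefore apply it to whichever sequence occurs, whether an adaptive adversary chose it or the learner estimated it.

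The proof fixes a point $v$ and compensates it for each term $g_S$ by moving the noise on $S$ a distance $g_S(v)$ per coordinate in its favor. A rival that agrees with $v$ on $S$ pays the same $g_S$ as $v$. A rival that disagrees falls behind by at least $g_S(v)$ through the noise. So $v$ keeps its lead, and the total movement is at most $k\,g(v)$. Appendix A gives the details.

## 3 Contextual Learning with Complete Information

Let $\mathcal A\subseteq\{0,1\}^K$ be a set of actions, each with at most $m$ ones. We also treat actions as subsets of $[K]$. Let $\Pi$ be a class of $N\ge 2$ policies $\pi:\mathcal X\to\mathcal A$; with one policy there is no regret.

In round $t$ the adversary chooses a context $x^t$ and a loss $f^t:\mathcal A\to\mathbb R$. It may use the whole past, but not the learner's randomness in that round. The learner chooses $\pi^t\in\Pi$, plays $a^t=\pi^t(x^t)$ and observes $f^t$. We write $\|f\|_*=\max_{a\in\mathcal A}|f(a)|$ and

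$$
\mathrm{Regret}=\max_{\pi^\star\in\Pi}\mathbb E\sum_{t=1}^T\Big(f^t(a^t)-f^t(\pi^\star(x^t))\Big).
$$

**The algorithm.** Context-FTPL$(X,\epsilon)$ of SKS takes a set $X$ of $d$ contexts. In each round it draws fresh vectors $z_x\in\mathbb R^K$, for $x\in X$, with independent Laplace$(\epsilon)$ coordinates. One oracle call then returns

$$
\pi^t\in\operatorname*{argmin}_{\pi\in\Pi}\ \sum_{\tau<t}f^\tau(\pi(x^\tau))+\sum_{x\in X}\langle z_x,\pi(x)\rangle .
$$

Ties may be broken arbitrarily.

**Definition 2.** The setting is *transductive* if every $x^t$ lies in $X$. It is a *small separator* setting if any two distinct policies differ somewhere on $X$; the contexts $x^t$ are then unrestricted.

**Theorem 2 (Complete information).** *Let $\Delta=\frac3\epsilon\sqrt{dm}\,\log N$. Against any adaptive adversary, Context-FTPL$(X,\epsilon)$ satisfies the following.*

1. *In the transductive setting,*
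$$\mathrm{Regret}\le4\epsilon K\sum_{t=1}^T\mathbb E\big[\|f^t\|_*^2\big]+\Delta.$$
2. *In the transductive setting with $f^t(a)=\langle a,\ell^t\rangle$ and $\ell^t\in\mathbb R^K_{\ge0}$,*
$$\mathrm{Regret}\le\epsilon\sum_{t=1}^T\mathbb E\big[\langle a^t,\ell^t\rangle^2\big]+\Delta.$$
3. *In the small separator setting,*
$$\mathrm{Regret}\le4\epsilon Kd\sum_{t=1}^T\mathbb E\big[\|f^t\|_*^2\big]+\Delta.$$

This is the statement of SKS with $3$ in place of their constant $10$ in $\Delta$. Suppose the losses lie in $[0,1]$ in claims 1 and 3, and $\ell^t\in[0,1]^K$ in claim 2. Choosing $\epsilon$ to balance the two terms gives their three rates:

$$
O\big((dm)^{1/4}\sqrt{KT\log N}\big),\qquad O\big(d^{1/4}m^{5/4}\sqrt{T\log N}\big),\qquad O\big(m^{1/4}d^{3/4}\sqrt{KT\log N}\big).
$$

To prove the theorem we identify each policy with its table of actions on $X$ and read off the locality of the loss. See Appendix B. Other values of $k$ need no further argument.

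**Example 1 (Graph cuts).** Let $f^t(a)$ be the weight of the cut defined by $a$ in a graph on $[K]$ with non-negative edge weights. Each edge depends on two coordinates, so in the transductive setting $k=2$. The regret is then at most $2\epsilon\sum_t\mathbb E[f^t(a^t)^2]+\Delta$, without the factor $K$ of claim 1.

## 4 Semi-Bandit Feedback

Now let $f^t(a)=\langle a,\ell^t\rangle$ with $\ell^t\in[0,1]^K$, and suppose the learner sees $\ell^t(j)$ only for $j\in a^t$. This covers the assumption of SKS that $\ell^t\ge0$ and $\|\ell^t\|_*\le1$, since coordinates that belong to no action play no role.

**The algorithm.** Context-Semi-Bandit-FTPL$(X,\epsilon,L)$ of SKS runs Context-FTPL on estimated loss vectors $\hat\ell^t$. For each $j\in a^t$, it repeats the oracle call of round $t$ with fresh noise until the resulting action at $x^t$ contains $j$, stopping after at most $L$ trials. If $J^t(j)$ trials were made, it sets $\hat\ell^t(j)=J^t(j)\,\ell^t(j)$. For $j\notin a^t$ it sets $\hat\ell^t(j)=0$. A round thus uses one oracle call to act and at most $mL$ to resample, each with $dK$ Laplace draws.

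**Theorem 3 (Semi-bandit feedback).** *Let $k=1$ in the transductive setting and $k=Kd$ in the small separator setting. Against any adaptive adversary, Context-Semi-Bandit-FTPL$(X,\epsilon,L)$ satisfies*

$$
\mathrm{Regret}\le2\epsilon k\,mKT+\frac3\epsilon\sqrt{dm}\,\log N+\frac{KT}{eL}.
$$

In the transductive setting the first term equals that of SKS. In the separator setting it is $2\epsilon K^2dmT$, where they have $8\epsilon K^2dLmT$. Both of their bounds therefore follow, for every $\epsilon$ and $L$. With $L=\lceil\sqrt{KT}\rceil$ and the best $\epsilon$, the regret in the two settings is

$$
O\big(d^{1/4}m^{3/4}\sqrt{KT\log N}\big)\qquad\text{and}\qquad O\big((dm)^{3/4}K\sqrt{T\log N}\big).
$$

The proof, in Appendix C, applies (1) to the estimated losses. It is valid for any $k$ for which these are $k$-local.

**Example 2 (Contextual bandits with a separator).** When the actions are the $K$ unit vectors, the table of each policy on $X$ has exactly $d$ ones. Among such tables, the indicator of a table $v$ is the product of the $d$ coordinates in its support. Every non-negative loss is a non-negative combination of these indicators, and so is $d$-local. Taking $k=d$ gives regret $O(d^{3/4}\sqrt{KT\log N})$, within a factor $d^{3/4}$ of the bound for Exp4.

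## 5 Discussion

The settings of SKS differ in one number, the locality of the loss in the perturbed coordinates. Linearity, transductivity and separation are three ways of bounding it. In particular, the second-order bound that bandit feedback calls for does not need linearity, which is why the $T^{2/3}$ separator rate can be improved without a new algorithm.

The polynomial dependence on $d$ remains. When all $T$ contexts are distinct, our transductive bounds still grow as $T^{3/4}$. We also do not know whether an oracle-efficient algorithm can remove the factor $d^{3/4}$ in Example 2.

## A Proofs for Section 2

**Lemma 4 (Stability).** *For every $G:V\to\mathbb R$, every $k$-local $g$ and every $v\in V$,*

$$
p_{G+g}(v)\ge e^{-\epsilon k g(v)}\,p_G(v). \tag{2}
$$

*Proof.* Define $u\in\mathbb R^n$ by $u_i=(2v_i-1)\sum_{S\ni i}g_S(v)$. Then $\|u\|_1=\sum_S|S|\,g_S(v)\le k\,g(v)$. For every $w\in V$,

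$$
\langle u,v-w\rangle=\sum_S g_S(v)\sum_{i\in S}|v_i-w_i|\;\ge\;\sum_S\big(g_S(v)-g_S(w)\big)=g(v)-g(w). \tag{3}
$$

The inequality holds term by term. If $v$ and $w$ agree on $S$, both terms vanish. Otherwise the left term is at least $g_S(v)$, and $g_S(w)\ge0$.

By (3), $v$ minimizes $g-\langle u,\cdot\rangle$ over $V$. Let $C$ be the set of $z$ for which $v$ is the unique minimizer of $G+\langle z,\cdot\rangle$. Adding the two objectives shows that, for $z\in C$, $v$ is the unique leader of $(G+g,\,z-u)$. Hence, by the triangle inequality,

$$
p_{G+g}(v)\ge\int_C\varphi(z-u)\,dz\ge e^{-\epsilon\|u\|_1}\int_C\varphi(z)\,dz\ge e^{-\epsilon kg(v)}p_G(v).\qquad\blacksquare
$$

*Proof of Theorem 1.* Let $\Phi(G)=\mathbb E\min_{v\in V}\{G(v)+\langle z,v\rangle\}$. Substituting the leader of $(G^t,z)$ into both minima gives the first inequality below. The second follows from (2), $e^{-y}\ge1-y$ and $g^t\ge0$:

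$$
\Phi(G^t)-\Phi(G^{t-1})\;\ge\;\langle p_{G^t},g^t\rangle\;\ge\;\langle p^t,g^t\rangle-\epsilon k\langle p^t,(g^t)^2\rangle .
$$

Summed over $t$, the left side is $\Phi(G^T)-\Phi(0)$. Since $\mathbb Ez=0$, we have $\Phi(G^T)\le\min_vG^T(v)$.

It remains to bound $-\Phi(0)$. Take $\lambda=\epsilon/\sqrt{2s}$, so that $\mathbb Ee^{-\lambda z_i}=(1-\lambda^2/\epsilon^2)^{-1}=(1-\frac1{2s})^{-1}$. By the inequalities of Jensen and Bernoulli,

$$
e^{-\lambda\Phi(0)}\le\sum_{v\in V}\mathbb Ee^{-\lambda\langle z,v\rangle}\le N\Big(1-\frac1{2s}\Big)^{-s}\le2N\le N^2 .
$$

Thus $-\Phi(0)\le\frac2\lambda\log N\le\frac3\epsilon\sqrt s\,\log N$. $\blacksquare$

## B Proofs for Section 3

*Proof of Theorem 2.* Let $v_\pi=(\pi(x))_{x\in X}\in\{0,1\}^{X\times[K]}$ and $V=\{v_\pi:\pi\in\Pi\}$, so that we may take $s=dm$. In both settings $v_\pi$ determines $\pi(x^t)$. We can therefore define $g^t$ on $V$ by

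$$
g^t(v_\pi)=f^t(\pi(x^t))+c^t,
$$

where $c^t=\|f^t\|_*$ in claims 1 and 3, and $c^t=0$ in claim 2. The constants change neither the leaders nor the regret, and $g^t\ge0$. Its locality is as follows.

1. It depends only on the $K$ coordinates at $x^t$, so $k=K$.
2. It equals $\sum_j\ell^t(j)\,v(x^t,j)$, so $k=1$.
3. There are only $Kd$ coordinates in all, so $k=Kd$.

The noise is fresh in each round. So, given the past and $(x^t,f^t)$, the point $v_{\pi^t}$ has distribution $p^t$. Applying (1) to the realized sequence and taking expectations gives

$$
\mathrm{Regret}\le\epsilon k\sum_{t=1}^T\mathbb E\big[(f^t(a^t)+c^t)^2\big]+\Delta .
$$

This is claim 2 as stated. In claims 1 and 3 the square is at most $4\|f^t\|_*^2$. $\blacksquare$

## C Proofs for Section 4

*Proof of Theorem 3.* Keep $V$ from Appendix B and let $g^t(v_\pi)=\langle\pi(x^t),\hat\ell^t\rangle$. This function is non-negative, so it is $k$-local for the reasons in items 2 and 3 there. Hence (1) holds for every realization of the estimates.

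Let $\mathbb E_t$ denote expectation given the past and $(x^t,\ell^t)$. Under this conditioning $p^t$ is fixed and $v_{\pi^t}\sim p^t$. Let $q_j$ be the conditional probability that $j\in a^t$.

Given $j\in a^t$, the count $J^t(j)$ is a geometric variable with success probability $q_j$, truncated at $L$. Its mean is $\sum_{i=0}^{L-1}(1-q_j)^i$. Its second moment is at most the untruncated value $(2-q_j)/q_j^2$. Therefore

$$
\mathbb E_t\big[\hat\ell^t(j)\big]=\big(1-(1-q_j)^L\big)\ell^t(j),\qquad q_j\,\mathbb E_t\big[\hat\ell^t(j)^2\big]\le2 .
$$

Both statements also hold when $q_j=0$. For any fixed $\pi^\star\in\Pi$ they give

$$
\begin{aligned}
\mathbb E_t\big[g^t(v_{\pi^\star})\big]&\le\langle\pi^\star(x^t),\ell^t\rangle,\\
\mathbb E_t\langle p^t,g^t\rangle&=\sum_jq_j\,\mathbb E_t\big[\hat\ell^t(j)\big]\ge\mathbb E_t\langle a^t,\ell^t\rangle-\frac K{eL},\\
\mathbb E_t\langle p^t,(g^t)^2\rangle&\le m\sum_jq_j\,\mathbb E_t\big[\hat\ell^t(j)^2\big]\le2mK .
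\end{aligned}
$$

The second line uses $q(1-q)^L\le qe^{-qL}\le1/(eL)$. The third applies Cauchy–Schwarz to the at most $m$ terms of $\langle\pi(x^t),\hat\ell^t\rangle$.

In (1), bound $\min_vG^T(v)$ by $G^T(v_{\pi^\star})$, take expectations and substitute these three estimates:

$$
\mathbb E\sum_{t=1}^T\langle a^t-\pi^\star(x^t),\ell^t\rangle\le2\epsilon k\,mKT+\frac3\epsilon\sqrt{dm}\,\log N+\frac{KT}{eL}.\qquad\blacksquare
$$
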